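\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\UB}{\mathcal{UB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{An Elementary Proof of Posterior Contraction\\ for Bayesian Neural Networks in Besov Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bayesian neural networks can learn regression functions whose smoothness changes from place to place. \citet{lee2022} made this precise by proving that, under a spike-and-slab prior, the posterior contracts around a bounded Besov function at a nearly minimax rate. Their proof imports a general contraction theorem based on tests and an approximation theorem based on B-spline theory. In this paper, we give a short proof that needs neither. It covers the same prior, architecture and rate, for all $0<p,q\le\infty$ and $s>d(1/p-1/2)_+$. The approximating network is obtained by interpolating the true function on a randomly shifted grid, and the posterior is controlled by one Gaussian integral. The most advanced result we use without proof is the Lebesgue differentiation theorem.
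\end{abstract}

\section{Introduction}

A neural network can spend many parameters where a function is rough and few where it is smooth. This makes it a natural model for signals with jumps and spikes. Besov spaces are the usual mathematical description of such signals.

A Bayesian neural network (BNN) treats the parameters as random and reports their posterior distribution. A basic question is how fast this distribution gathers around the true regression function. The main theorem of \citet[Theorem 1]{lee2022} answers it for sparse ReLU networks: for a bounded function in $B^s_{p,q}([0,1]^d)$, the rate is $n^{-s/(2s+d)}(\log n)^{3/2}$, which is minimax apart from the logarithm.

However, a reader who wants to verify this theorem has to follow several earlier papers, on splines, on nonlinear approximation, on networks and on Bayesian testing theory. We show that it can be derived directly from the definition of the Besov norm and the form of the Gaussian likelihood.

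\subsection{Related works}

\citet{yarotsky2017} showed how ReLU networks approximate products, and \citet{schmidt2020} used this to obtain nearly minimax rates for H\"older functions. \citet[Proposition 1]{suzuki2019} proved the corresponding approximation theorem for Besov spaces. His proof combines the B-spline decomposition of \citet{devore1988}, the adaptive recovery theorem of \citet{dung2011}, and a deep subnetwork for each B-spline. For $p\ge1$, \citet{siegel2023} and \citet{yang2026} obtain sharper approximation rates from multiscale piecewise polynomials. Their network classes place no bound on the weights, whereas the prior studied here does.

On the Bayesian side, \citet{polson2018} treated H\"older functions by checking the entropy and prior mass conditions of \citet{ghosal2007}. \citet{lee2022} combined this scheme with Suzuki's theorem. \citet{lee2025} extended the same approach to anisotropic and composite Besov spaces. Tests can be avoided by raising the likelihood to a power less than one \citep{bhattacharya2019}, but this changes the posterior. That is the main route of \citet{castillo2025}, whose Besov results assume $s>d/p$, and of \citet{nguyen2026} for H\"older functions.

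Our proof borrows several ideas. Comparing a function with an equispaced interpolant through finite differences goes back to \citet{whitney1957}. Randomly shifted interpolation was used for Sobolev functions by \citet{heinrich2008}, and thresholding a multiscale expansion is standard \citep{devore1998}. We use a wide version of Yarotsky's sawtooth. As in \citet{petersen2018}, the depth is bounded and all cubes share the same monomials. The parameter perturbation bound is the usual one \citep{schmidt2020,suzuki2019}. Applying Markov's inequality to a prior integral is the method of \citet{walker2001} and \citet{zhang2006}, and priors that charge every small ball appear in \citet{ghosal2000}. We prove each of these facts in the form needed.

\subsection{Main contribution}

We prove Theorem 1 of \citet{lee2022} from four short lemmas, including the parts that earlier proofs import. The theorem is theirs, and our contribution is the proof. It is simpler in three places.

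\begin{enumerate}
\item \emph{No theory of Besov spaces is used.} We interpolate the true function on nested grids with a common random shift. By linear algebra, the difference of two successive interpolants is a combination of finite differences. Averaging over the shift turns sums of these differences into the integrals that define the Besov norm. This replaces B-splines, quasi-interpolants, Whitney's inequality and embedding theorems. Discontinuous functions, the range $p<1$ and the boundary of the domain need no separate treatment.

\item \emph{The network has bounded depth.} One subnetwork computes a fixed list of monomials, and each polynomial piece then costs a bounded number of parameters. The remaining layers of the prescribed architecture only pass the output along and rescale it.

\item \emph{No tests, sieves or covering numbers are used.} The usual lower bound on prior mass holds around every network in the model. We show in a few lines that this bound controls the likelihood from above and below, and hence both integrals in Bayes' formula.
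\end{enumerate}

Section \ref{sec:setup} fixes the setting, Section \ref{sec:main} states the theorem, and Section \ref{sec:conclusions} concludes. The lemmas are stated in Appendices \ref{app:posterior} and \ref{app:network}, and all proofs are in Appendix \ref{app:proofs}.

\section{Preliminaries}\label{sec:setup}

\subsection{Notation}

Let $\Omega=[0,1]^d$. For a set $A$, we write $\abs{A}$ for its volume, $\#A$ for its cardinality and $\one_A$ for its indicator. Function norms $\norm{\cdot}_{L^p}$ are taken over $\Omega$, with $\norm{\cdot}_{L^\infty}$ the supremum norm, and vector norms are written $\norm{\cdot}_p$. The class of measurable $f$ with $\norm{f}_{L^\infty}\le F$ is $\UB(F)$. We put $a\vee b=\max\{a,b\}$, and $e_1,\dots,e_d$ are the coordinate vectors.

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed quantities introduced below: $d,s,p,q,m,F,\sigma,R$, an upper bound for the Besov norm of $f_0$, and the constants in \eqref{eq:B}.

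\subsection{Model}

The data $\mathbb{D}_n=(X_i,y_i)_{i=1}^n$ have law $P_{f_0}^{(n)}$, given by
\begin{equation}\label{eq:model}
y_i=f_0(X_i)+\xi_i,\qquad X_i\sim P_X,\qquad \xi_i\sim\mathcal{N}(0,\sigma^2).
\end{equation}
All the $X_i$ and $\xi_i$ are independent, $\sigma>0$ is known, and $P_X$ has a density on $\Omega$ bounded by $R<\infty$. With $\norm{f}_n^2=n^{-1}\sum_i f(X_i)^2$, the log-likelihood ratio of $f$ to $f_0$ is
\begin{equation}\label{eq:loglik}
\ell_n(f)=\frac1{\sigma^2}\sum_{i=1}^n\xi_i\,(f-f_0)(X_i)-\frac{n}{2\sigma^2}\norm{f-f_0}_n^2 .
\end{equation}

\subsection{Function spaces}

Fix $s>0$ and $0<p,q\le\infty$, and put $r=\lfloor s\rfloor+1$. The $r$-th difference of $f$ is
\[
\Delta_h^rf(x)=\sum_{j=0}^r(-1)^{r-j}\binom rj f(x+jh)
\]
when $x$ and $x+rh$ lie in $\Omega$, and zero otherwise. Let $w(t)=\sup_{\norm{h}_2\le t}\norm{\Delta_h^rf}_{L^p}$. The Besov space $B^s_{p,q}(\Omega)$ consists of the $f$ for which
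\[
\norm{f}_{B^s_{p,q}}=\norm{f}_{L^p}+\Big(\int_0^\infty\big(t^{-s}w(t)\big)^q\,\frac{dt}t\Big)^{1/q}
\]
is finite, the last term being $\sup_t t^{-s}w(t)$ if $q=\infty$. As $w$ is nondecreasing, the part of the integral over $[t,\infty)$ is at least $(t^{-s}w(t))^q/(sq)$. So for every $q$, a function $f_0\in B^s_{p,q}(\Omega)$ satisfies
\begin{equation}\label{eq:smooth}
\norm{\Delta_h^rf_0}_{L^p}\lesssim\norm{h}_2^s .
\end{equation}
We use no other property of the Besov space.

\subsection{Sparse neural network}

Let $\zeta(u)=u\vee0$, applied to vectors coordinatewise. A network with $L$ hidden layers of width $W$ is a function
\[
f_\theta=A_{L+1}\circ\zeta\circ A_L\circ\cdots\circ\zeta\circ A_1:\Omega\to\mathbb{R},
\]
where the $A_l$ are affine maps and $A_1,\dots,A_L$ take values in $\mathbb{R}^W$. The vector $\theta\in\mathbb{R}^T$ lists all weights and biases. We write $\Phi(L,W,S,B)$ for the class of $f_\theta$ such that $\theta$ has at most $S$ nonzero entries and $\norm{\theta}_\infty\le B$. Narrower layers are included by giving unused units zero parameters.

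\section{Main results}\label{sec:main}

We first recall the architecture of \citet{lee2022}, which comes from \citet{suzuki2019}. Let $s>\omega:=d(1/p-1/2)_+$, let $m\in\mathbb{N}$ satisfy $s<\min\{m,m-1+1/p\}$, and put $N_n=\lceil n^{d/(2s+d)}\rceil$ and $W_0=6dm(m+2)+2d$. The depth, width and sparsity are
\begin{equation}\label{eq:arch}
\begin{gathered}
L_n=3+2\Big\lceil\log_2\frac{3^{d\vee m}}{\tau_nc_{(d,m)}}+5\Big\rceil\big\lceil\log_2(d\vee m)\big\rceil,\\
W_n=W_0N_n,\qquad S_n=(L_n-1)W_0^2N_n+N_n .
\end{gathered}
\end{equation}
Here $c_{(d,m)}=(1+2de(2e)^m/\sqrt m)^{-1}$ and $\tau_n=N_n^{-s/d-\mu(d/p-s)_+}/\log N_n$, with $\mu=2\omega/(s-\omega)+1/d$.

The weight bound has order $N_n^{\Xi}$, where $\Xi=\mu\,(1\vee(d/p-s)_+)\ge1/d$. The source writes this as $B_n=O(N_n^\Xi)$. A lower bound is implicit, since tiny weights give only functions near zero. We allow any sequence with
\begin{equation}\label{eq:B}
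N_n^{1/d}\lesssim B_n\le n^{O(1)},
\end{equation}
which includes $B_n=CN_n^\Xi$ for every $C>0$. Write $\Phi_n=\Phi(L_n,W_n,S_n,B_n)$.

From \eqref{eq:arch} we need only that $N_n\le W_n\lesssim N_n$, that $N_n\le S_n\lesssim N_n\log n$, and that
\begin{equation}\label{eq:cases}
\text{either}\quad L_n\asymp\log n,\qquad\text{or}\quad L_n=3,\ d=1\text{ and }s<1 .
\end{equation}
The second case occurs when $d=m=1$.

\subsection*{Spike-and-slab prior}

The prior $\Pi$ on $\Phi_n$ selects $S_n$ of the $T$ coordinates of $\theta$ uniformly at random. It draws these independently from the uniform distribution on $[-B_n,B_n]$ and sets the others to zero. The posterior is
\begin{equation}\label{eq:posterior}
\Pi(A\mid\mathbb{D}_n)=\frac{\int_{A\cap\mathcal F}e^{\ell_n(f)}\,d\Pi(f)}{\int_{\mathcal F}e^{\ell_n(f)}\,d\Pi(f)} .
\end{equation}
One may take $\mathcal F=\Phi_n$, or restrict the model to $\mathcal F=\Phi_n\cap\UB(F)$ as in the proof of \citet{lee2022}. We cover both choices.

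\begin{theorem}\label{thm:main}
Let $0<F<\infty$, $0<p,q\le\infty$ and $s>d(1/p-1/2)_+$. Let the data follow \eqref{eq:model} with $f_0\in B^s_{p,q}(\Omega)\cap\UB(F)$, and put $\epsilon_n=n^{-s/(2s+d)}(\log n)^{3/2}$. There is a constant $M$ such that, for either choice of $\mathcal F$,
\[
\Pi\big(\norm{f-f_0}_n>M\epsilon_n\mid\mathbb{D}_n\big)\le e^{-n\epsilon_n^2}
\]
with $P_{f_0}^{(n)}$-probability $1-O((\log n)^{-3})$. In particular, whenever $M_n\to\infty$,
\[
\Pi\big(f\in\Phi_n\cap\UB(F):\norm{f-f_0}_n>M_n\epsilon_n\mid\mathbb{D}_n\big)\to0
\quad\text{in $P_{f_0}^{(n)}$-probability.}
\]
\end{theorem}

\begin{proof}
Given in Appendix \ref{pf:main}.
\end{proof}

The last assertion is Theorem 1 of \citet{lee2022}. The first is slightly stronger: the multiplier $M$ is fixed, networks outside $\UB(F)$ are also controlled, and the bound is uniform over $f_0\in\UB(F)$ in a Besov ball.

\section{Conclusions}\label{sec:conclusions}

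We have derived the contraction rate of the spike-and-slab BNN from two facts. The prior gives mass at least $e^{-O(n\epsilon_n^2)}$ to a small ball around every network, and some bounded network is close to the true function. The second fact follows from \eqref{eq:smooth} by interpolation on a random grid.

\citet{lee2022} also state results for an adaptive prior and for shrinkage priors, which we have not reproved. Those priors do not give the same lower bound on mass throughout their support, so Lemma \ref{lem:likelihood} does not apply to them as it stands.

\appendix

\section{Posterior consistency}\label{app:posterior}

For $f\in\Phi_n$, let $V(f)=\{g\in\Phi_n:\norm{g-f}_{L^\infty}\le\sigma/n\}$. If the prior charges all of these balls, the log-likelihood ratio is comparable to its quadratic part on the whole model.

\begin{lemma}\label{lem:likelihood}
Let $D\ge1$, and suppose that $\Pi(V(f))\ge e^{-D}$ for every $f\in\Phi_n$. With probability at least $1-2/D$, all $f\in\Phi_n$ satisfy
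\[
-\frac{3n}{4\sigma^2}\norm{f-f_0}_n^2-10D\ \le\ \ell_n(f)\ \le\ -\frac{n}{4\sigma^2}\norm{f-f_0}_n^2+10D .
\]
\end{lemma}

\begin{proof}
Given in Appendix \ref{pf:likelihood}.
\end{proof}

\section{Prior mass and approximation of neural network}\label{app:network}

The assumptions of Theorem \ref{thm:main} are in force from now on. The spike-and-slab prior meets the condition of Lemma \ref{lem:likelihood}.

\begin{lemma}\label{lem:mass}
There is a constant $C_0>0$ such that, for large $n$, $\Pi(V(f))\ge e^{-C_0n\epsilon_n^2}$ for every $f\in\Phi_n$.
\end{lemma}

\begin{proof}
Given in Appendix \ref{pf:mass}.
\end{proof}

Let $\mathcal Q_k$ be the partition of $[0,1)^d$ into half-open dyadic cubes of side $2^{-k}$. Let $\mathcal P$ be the space of polynomials of degree less than $r$ in each variable. Coefficients always refer to the monomial basis.

\begin{lemma}\label{lem:poly}
Let $K\ge2$ be an integer and $\eta=K^{-1-2s/d}$. There are a collection $\mathcal C$ of $O(K)$ dyadic cubes, possibly nested, and polynomials $\psi_Q\in\mathcal P$ with coefficients $O(\eta^{1-r})$, such that
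\[
\tilde f=\sum_{Q\in\mathcal C}\psi_Q\one_Q\qquad\text{satisfies}\qquad\norm{\tilde f-f_0}_{L^2}\lesssim K^{-s/d}.
\]
\end{lemma}

\begin{proof}
Given in Appendix \ref{pf:poly}.
\end{proof}

The last lemma turns this piecewise polynomial into a bounded network of the prescribed shape.

\begin{lemma}\label{lem:net}
For large $n$, there is $g\in\Phi_n\cap\UB(F)$ with $\norm{g-f_0}_{L^2}\lesssim N_n^{-s/d}$.
\end{lemma}

\begin{proof}
Given in Appendix \ref{pf:net}.
\end{proof}

\section{Proof of theorems}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:likelihood}}\label{pf:likelihood}

\begin{proof}
Condition on the design. Put $Z=(\xi_i/\sigma)_{i\le n}$ and $v_f=((f-f_0)(X_i)/\sigma)_{i\le n}$. Then $Z$ is standard normal, $\norm{v_f}_2^2=n\norm{f-f_0}_n^2/\sigma^2$, and $\ell_n(f)=\langle Z,v_f\rangle-\norm{v_f}_2^2/2$. So the claim is that
\begin{equation}\label{eq:noise}
\abs{\langle Z,v_f\rangle}\le\tfrac14\norm{v_f}_2^2+10D\qquad\text{for all }f\in\Phi_n .
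\end{equation}
Since $\E e^{\pm\langle Z,v\rangle/4}=e^{\norm{v}_2^2/32}$, Fubini's theorem shows that
\[
Y=\int\exp\Big(\tfrac14\abs{\langle Z,v_g\rangle}-\tfrac1{32}\norm{v_g}_2^2\Big)\,d\Pi(g)
\]
has mean at most $2$. By Markov's inequality, $Y\le e^D$ and $\norm{Z}_2^2\le nD$ hold outside an event of probability at most $2e^{-D}+1/D\le2/D$.

Assume these two bounds and take any $f\in\Phi_n$. As $\Pi(V(f))\ge e^{-D}$, the integrand of $Y$ is at most $e^{2D}$ at some $g\in V(f)$. This means $\abs{\langle Z,v_g\rangle}\le\norm{v_g}_2^2/8+8D$. Since $\norm{v_f-v_g}_2\le n^{-1/2}$,
\[
\abs{\langle Z,v_f\rangle}\le\abs{\langle Z,v_g\rangle}+\sqrt D\le\tfrac14\norm{v_f}_2^2+\tfrac1{4n}+8D+\sqrt D,
\]
which gives \eqref{eq:noise}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mass}}\label{pf:mass}

\begin{proof}
Drop the index $n$ from $L,W,S,B$ and put $\kappa=(W+1)B$. For large $n$ we have $W\ge d$ and $B\ge1$. Let $\theta,\theta'\in[-B,B]^T$ with $\norm{\theta-\theta'}_\infty\le t$, and fix an input in $\Omega$. By induction, the outputs of layer $l$ in both networks are bounded by $\kappa^l$. Their largest difference $E_l$ satisfies $E_0=0$ and $E_l\le\kappa E_{l-1}+t\kappa^l$. Hence
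\[
\norm{f_\theta-f_{\theta'}}_{L^\infty}\le(L+1)\kappa^{L+1}t .
\]
Choose $t$ so that the right side equals $\sigma/n$. Then $t\le1$ for large $n$, and $\log(1/t)\lesssim L\log n$.

Given $f_\theta\in\Phi_n$, fix a set of $S$ coordinates containing the support of $\theta$. The prior selects this set with probability at least $T^{-S}$. Each selected coordinate then falls within $t$ of the corresponding entry of $\theta$ with probability at least $t/(2B)$. As $T\le(L+1)(W+1)^2$,
\[
-\log\Pi(V(f_\theta))\le S\log(2BT/t)\lesssim SL\log n\lesssim N_n(\log n)^3\lesssim n\epsilon_n^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:poly}}\label{pf:poly}

\begin{proof}
If $p>2$, then \eqref{eq:smooth} also holds with $p=2$, because $\abs{\Omega}=1$. We may therefore assume that $p\le2$ and $\delta:=s-d(1/p-1/2)>0$.

\medskip\noindent\emph{Step 1: interpolation on a random grid.}
Let $U$ be uniform on $[0,1)^d$. Put $h_k=2^{-k}/r$ and $G_k=U+h_k\mathbb{Z}^d$, so that $G_{k-1}\subset G_k$. Since $1/h_k$ is an integer, $U$ is uniform modulo $h_k$, and
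\begin{equation}\label{eq:shift}
\E\sum_{z\in G_k}\varphi(z)=h_k^{-d}\int_{\mathbb{R}^d}\varphi\qquad\text{for measurable }\varphi\ge0 .
\end{equation}
A cube $Q\in\mathcal Q_k$ meets $G_k$ in an $r\times\dots\times r$ grid, whose points we call the nodes of $Q$. Let $P_Q\in\mathcal P$ interpolate $f_0$ at these nodes.

Each Lagrange basis polynomial is a product of $d(r-1)$ factors $(x_i-t)/(t'-t)$, where $t,t'$ lie in the $i$-th side of $Q$ and $\abs{t'-t}\ge h_k$. Whatever the value of $U$, it is therefore $O(1)$ on $Q$ and has coefficients $O(\abs{Q}^{1-r})$. The same holds for $P_Q$, since $f_0$ is bounded.

The basis polynomials sum to one, so \eqref{eq:shift} gives, for $x\in Q$,
\[
\E\abs{P_Q(x)-f_0(x)}\lesssim\E\sum_{z\in G_k\cap Q}\abs{f_0(z)-f_0(x)}=\frac{r^d}{\abs{Q}}\int_Q\abs{f_0(z)-f_0(x)}\,dz .
\]
The functions $f^{(k)}=\sum_{Q\in\mathcal Q_k}P_Q\one_Q$ are uniformly bounded. By Lebesgue's differentiation theorem and bounded convergence,
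\begin{equation}\label{eq:conv}
\E\norm{f^{(k)}-f_0}_{L^2}^2\lesssim\E\norm{f^{(k)}-f_0}_{L^1}\to0\qquad(k\to\infty).
\end{equation}

\medskip\noindent\emph{Step 2: successive interpolants.}
For $Q\in\mathcal Q_k$ with parent $Q'\in\mathcal Q_{k-1}$, put $\psi_Q=P_Q-P_{Q'}$. For $k=0$, put $\psi_Q=P_Q$. Then $f^{(k)}$ is the sum of $\psi_Q\one_Q$ over all cubes of level at most $k$. We claim that for $k\ge1$,
\begin{equation}\label{eq:detail}
\sup_Q\abs{\psi_Q}\lesssim\max\big\{\abs{\Delta^r_{h_ke_i}f_0(z)}:\ 1\le i\le d,\ z\in G_k\cap Q'\big\}.
\end{equation}

Identify the grid $G_k\cap Q'$ with $\{0,\dots,2r-1\}^d$. In each coordinate, the nodes of $Q$ use the first or the last $r$ indices, and those of $Q'$ use the even or the odd ones. So the value of $\psi_Q$ at a node of $Q$ is a linear form in the values of $f_0$ on the grid, and this form belongs to a finite list depending only on $r$ and $d$.

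Suppose that all differences $\Delta^r_{h_ke_i}f_0(z)$ with $z$ and $z+rh_ke_i$ in the grid vanish. Then on each axis-parallel grid line, $f_0-P_Q$ agrees with a polynomial of degree less than $r$. It vanishes at the nodes of $Q$ and hence, one coordinate at a time, on the whole grid. Thus $P_{Q'}=P_Q$, and our linear forms vanish.

A linear form that vanishes on the common kernel of finitely many others is a linear combination of them. The values of $\psi_Q$ at the nodes of $Q$ are therefore combinations of these differences with coefficients $O(1)$. The bound on the Lagrange basis now gives \eqref{eq:detail}.

Put $b_Q=\abs{Q}^{1/2}\sup_Q\abs{\psi_Q}$, which bounds $\norm{\psi_Q\one_Q}_{L^2}$. Each cube has $2^d$ children, so \eqref{eq:detail}, \eqref{eq:shift} and \eqref{eq:smooth} yield, for $k\ge1$,
\begin{equation}\label{eq:level}
\E\sum_{Q\in\mathcal Q_k}b_Q^p\lesssim2^{-kdp/2}\,h_k^{-d}\sum_{i=1}^d\norm{\Delta^r_{h_ke_i}f_0}_{L^p}^p\lesssim2^{-k\delta p}.
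\end{equation}

\medskip\noindent\emph{Step 3: thresholding.}
Choose the integer $J$ with $2^{Jd}\le K<2^{(J+1)d}$. Let $\mathcal C$ consist of all cubes of level at most $J$ and all cubes with $b_Q^2>\eta$. Since $b_Q^2\lesssim\abs{Q}$ and $\eta\le1/K$, every $Q\in\mathcal C$ has $\abs{Q}\gtrsim\eta$. So the levels in $\mathcal C$ are bounded independently of $U$, and by Step 1 the coefficients of these $\psi_Q$ are $O(\eta^{1-r})$.

We have $\min\{1,u\}\le u^{p/2}$ for $u\ge0$, and $\eta^{-p/2}2^{-J\delta p}\asymp K$. Hence \eqref{eq:level} gives, for $k>J$,
\[
\E\sum_{Q\in\mathcal Q_k}\min\{1,\,b_Q^2/\eta\}\lesssim K\,2^{-(k-J)\delta p}.
\]
The sum on the left is at least $\#(\mathcal C\cap\mathcal Q_k)$. As the cubes of one level are disjoint, it is also at least $\eta^{-1}\norm{\sum_{Q\in\mathcal Q_k\setminus\mathcal C}\psi_Q\one_Q}_{L^2}^2$. Summing over levels, and using Jensen's inequality and \eqref{eq:conv} for the second bound, we get
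\[
\E\,\#\mathcal C\lesssim K,\qquad
\E\norm{\tilde f-f_0}_{L^2}\lesssim\sum_{k>J}\big(\eta K\,2^{-(k-J)\delta p}\big)^{1/2}\lesssim K^{-s/d}.
\]
Finally, fix a value of $U$ at which $K^{-1}\#\mathcal C+K^{s/d}\norm{\tilde f-f_0}_{L^2}$ is at most its mean.
\end{proof}

\subsection{Proof of Lemma \ref{lem:net}}\label{pf:net}

\begin{proof}
Let $K\ge2$ and take $\eta$, $\mathcal C$, $\psi_Q$ and $\tilde f$ from Lemma \ref{lem:poly}. Call a network \emph{small} if it has $O(1)$ layers, $O(K)$ units and nonzero parameters, and parameters of size at most $K^{O(1)}$. A scalar can be passed through a layer as $u=\zeta(u)-\zeta(-u)$. In this way a bounded number of small networks, each with $O(1)$ inputs and outputs, can be composed or run in parallel, and the result is small.

\medskip\noindent\emph{Step 1: monomials.}
On $[0,1]$, let $\phi(t)=t(1-t)$, let $I$ be its piecewise linear interpolant at the points $j/K$, and let $\Lambda(t)=\operatorname{dist}(Kt,2\mathbb{Z})\in[0,1]$. Both $I$ and $\Lambda$ are combinations of the units $\zeta(t-j/K)$, $0\le j<K$, with coefficients $O(K)$. For $j/K\le t\le(j+1)/K$,
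\[
\phi(t)-I(t)=\Big(t-\frac jK\Big)\Big(\frac{j+1}K-t\Big)=K^{-2}\phi(\Lambda(t)).
\]
Fix an integer $a\ge r(1/2+s/d)$ and iterate this identity $a$ times. It shows that the small network $\sum_{j=0}^{a-1}K^{-2j}I\circ\Lambda^{\circ j}$ is within $K^{-2a}\le\eta^r$ of $\phi$. Substitute this network for $\phi$ in
\[
uv=\tfrac12\big(u+v+\phi(u)+\phi(v)\big)-2\phi\big(\tfrac{u+v}2\big),
\]
and clip the result to $[0,1]$ by $t\mapsto\zeta(t)-\zeta(t-1)$. This multiplies numbers in $[0,1]$ with error $O(\eta^r)$, and the errors at most add under repeated multiplication.

So one small network computes all $r^d$ monomials of $\mathcal P$ on $\Omega$, with values in $[0,1]$ and error $O(\eta^r)$. Replacing the monomials in $\psi_Q$ by these outputs gives functions $\tilde\psi_Q$ such that, for a constant $C_1$,
\[
\norm{\tilde\psi_Q-\psi_Q}_{L^\infty}\lesssim\eta,\qquad\norm{\tilde\psi_Q}_{L^\infty}\le C_1\eta^{1-r}.
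\]

\medskip\noindent\emph{Step 2: cubes.}
For $Q=\prod_i[\alpha_i,\beta_i)\in\mathcal C$, define $\rho_Q$ and $g_Q$, and then $g$, by
\begin{equation}\label{eq:three}
\begin{aligned}
\rho_Q(x)&=\textstyle\sum_{i=1}^d\big(\zeta(\alpha_i-x_i)+\zeta(x_i-\beta_i)\big),\\
g_Q&=\zeta\big(\tilde\psi_Q-C_1\eta^{-r}\rho_Q\big)-\zeta\big(-\tilde\psi_Q-C_1\eta^{-r}\rho_Q\big),\\
g&=\textstyle\zeta\big(\sum_{Q\in\mathcal C}g_Q+F\big)-\zeta\big(\sum_{Q\in\mathcal C}g_Q-F\big)-F .
\end{aligned}
\end{equation}
The input and the approximate monomials are held in $O(1)$ units, and each cube adds $O(1)$ units and parameters. Hence $g$ is small. It equals $\sum_Qg_Q$ clipped to $[-F,F]$, so $g\in\UB(F)$.

The function $g_Q$ equals $\tilde\psi_Q$ on $Q$ and vanishes where $\rho_Q\ge\eta$. The remaining points of $\Omega$ lie in $2d$ slabs of thickness $\eta$. Let $H\subset\Omega$ be the union of these slabs over $Q\in\mathcal C$, so that $\abs{H}\lesssim K\eta=K^{-2s/d}$. Clipping does not increase the distance to $f_0$, and therefore
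\[
\abs{g-f_0}\le\abs{\tilde f-f_0}+O(K\eta)+2F\one_H\quad\text{on }\Omega .
\]
It follows that $\norm{g-f_0}_{L^2}\lesssim K^{-s/d}$.

\medskip\noindent\emph{Step 3: the prescribed architecture.}
Take $K=\lfloor cN_n\rfloor$ for a small constant $c>0$. Let $\lambda_l$ be the maximum of $1$ and the absolute values of the parameters in the $l$-th affine map of $g$, and put $\lambda=\prod_l\lambda_l$. For large $n$,
\[
g\text{ has at most $L_n$ hidden layers}\qquad\text{and}\qquad\lambda\le B_n^{L_n+1}.
\]
In the first case of \eqref{eq:cases}, this follows from \eqref{eq:B}, because $g$ is small and $L_n\to\infty$. In the second case $r=1$, so the $\psi_Q$ are constants and Step 1 is omitted. Then \eqref{eq:three} has three hidden layers and $\lambda\lesssim\eta^{-1}\le K^3$, while $B_n^4\gtrsim N_n^4$.

Extend $g$ to exactly $L_n$ hidden layers by passing its output along. Add a unit with constant value $1$ to each hidden layer, and use these units to supply the biases of all layers after the first. Neither change affects $\lambda$. The network is now positively homogeneous in each of its affine maps. So we may multiply the $l$-th map by $\lambda^{1/(L_n+1)}/\lambda_l$ without changing $g$, as these factors have product one. All parameters are then at most $\lambda^{1/(L_n+1)}\le B_n$ in absolute value.

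The width is $O(K)$ and the number of nonzero parameters is $O(K+L_n)$. For small $c$ and large $n$, both are at most $N_n$. Hence $g\in\Phi_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\begin{proof}
Let $n$ be large, take $g$ from Lemma \ref{lem:net}, and put $f^*=(1-\sigma/(nF))\,g$. Scaling the last layer shows that $f^*\in\Phi_n$. Every $f\in V(f^*)$ lies in $\UB(F)$ and satisfies $\norm{f-g}_{L^\infty}\le2\sigma/n\le\epsilon_n$. In particular, $V(f^*)\subset\mathcal F$ for both choices of $\mathcal F$.

The function $g$ does not depend on the data, so
\[
\E\norm{g-f_0}_n^2\le R\,\norm{g-f_0}_{L^2}^2\lesssim\epsilon_n^2(\log n)^{-3}.
\]
Put $D=C_0n\epsilon_n^2$. By Markov's inequality and Lemmas \ref{lem:likelihood} and \ref{lem:mass}, there is an event of probability $1-O((\log n)^{-3})$ on which $\norm{g-f_0}_n\le\epsilon_n$ and both bounds of Lemma \ref{lem:likelihood} hold. On this event $\norm{f-f_0}_n\le2\epsilon_n$ throughout $V(f^*)$, and so
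\begin{gather*}
\int_{\mathcal F}e^{\ell_n(f)}\,d\Pi(f)\ge\int_{V(f^*)}e^{\ell_n(f)}\,d\Pi(f)\ge\exp\Big(-\frac{3n\epsilon_n^2}{\sigma^2}-11D\Big),\\
\int_{\{\norm{f-f_0}_n>M\epsilon_n\}}e^{\ell_n(f)}\,d\Pi(f)\le\exp\Big(-\frac{M^2n\epsilon_n^2}{4\sigma^2}+10D\Big).
\end{gather*}
Inserting these bounds in \eqref{eq:posterior} gives
\[
\Pi\big(\norm{f-f_0}_n>M\epsilon_n\mid\mathbb{D}_n\big)\le\exp\Big(-\Big(\frac{M^2-12}{4\sigma^2}-21C_0\Big)n\epsilon_n^2\Big).
\]
The choice $M^2=12+4\sigma^2(21C_0+1)$ proves the first assertion. The second follows because $n\epsilon_n^2\to\infty$ and $M_n\ge M$ for large $n$.
\end{proof}

\end{document}
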